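# Sampling Boltzmann–Gibbs distributions on singular level sets with diffusions: a necessary and sufficient condition for ergodicity under analytic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projected diffusion that samples a Boltzmann–Gibbs distribution on a level set $\{q=0\}\subset\mathbb R^n$. Ciccotti, Lelièvre and Vanden-Eijnden proved that it is ergodic when the level set is connected and $\nabla q$ has full rank on it. We remove the rank condition, assuming that the smooth map $q$ is real-analytic near the singular set and that the distribution, carried by the regular points, can be normalized. An integral test on the measure of small balls decides whether the diffusion reaches the singular set, and gives a necessary and sufficient condition for ergodicity. The same test determines the ergodic classes of a reversible continuation of the diffusion through the singular set. The results cover the surface measure and the co-area measure used in free energy calculations.

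## 1 Introduction

Many computations in statistical mechanics require averages over the zero set $\Sigma$ of a smooth map $q:\mathbb R^n\to\mathbb R^N$, with $0<N<n$. Let $G=(\nabla q_\alpha\cdot\nabla q_\gamma)_{\alpha,\gamma}$ be the Gram matrix of the constraints. The regular part
$$\Sigma^\circ=\{x\in\Sigma:\det G(x)>0\}$$
is a manifold of dimension $d=n-N$, with surface measure $\sigma$. We consider the distribution
$$d\mu=Z^{-1}e^{-\beta V}f\,d\sigma,\qquad f=(\det G)^{-\theta/2},\tag{1.1}$$
where $\beta>0$ and $\theta\in\mathbb R$. Rigid constraints correspond to $\theta=0$. Conditioning by the co-area formula, as in free energy calculations, corresponds to $\theta=1$.

Let $P$ be the orthogonal projector on the tangent space of $\Sigma^\circ$, let $H$ be the mean curvature vector, and put $V_f=V-\beta^{-1}\ln f$. The projected diffusion is
$$dX_t=P(X_t)\big(-\nabla V_f(X_t)\,dt+\sqrt{2\beta^{-1}}\,dW_t\big)+\beta^{-1}H(X_t)\,dt.\tag{1.2}$$
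Ciccotti, Lelièvre and Vanden-Eijnden [6, Proposition 2.2 and Section 2.3] proved that $\mu$ is its unique equilibrium distribution when $\Sigma=\Sigma^\circ$ is connected and $V$ is confining.

The condition $\Sigma=\Sigma^\circ$ fails at every critical value of a reaction coordinate, and at the singular configurations of linkages [4]. The coefficients of (1.2) may then blow up near the singular set
$$S=\overline{\Sigma^\circ}\setminus\Sigma^\circ .$$
One needs to know whether the diffusion reaches $S$ and, if it does, which parts of $\Sigma^\circ$ it can connect through $S$. We answer both questions when $q$ is real-analytic near $S$ and $Z<\infty$.

### 1.1 Summary of the main results

Let $\Sigma_j$ be the connected components of $\Sigma^\circ$ and $\mu_j$ the restriction of $\mu$ to $\Sigma_j$. For $0\le k\le d-1$, set
$$T_k^j=\Big\{x\in S:\ \int_0^1\frac{r^{k+1}\,dr}{\mu_j(B(x,r))}<\infty\Big\},\tag{1.3}$$
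where $B(x,r)$ is the Euclidean ball and $1/0=\infty$. Write $\mathcal H^k$ for Hausdorff measure, so that $\mathcal H^0$ counts points.

Section 2 contains the two main results, which hold under the two assumptions just stated.

- The solution of (1.2) started in $\Sigma_j$ exists for all time if and only if $\mathcal H^k(T_k^j)=0$ for every $k$. It is then ergodic on $\Sigma_j$. Otherwise it reaches $S$ almost surely (Proposition 2.1).
- Link $i$ and $j$ when $\mathcal H^k(T_k^i\cap T_k^j)>0$ for some $k$. The ergodic classes of the continuation of (1.2) defined in Section 1.3 are the connected components of this graph (Proposition 2.3).

Both results rest on a decomposition of $S$, proved in Section 3. Section 4 gives an exponential rate in the compact ergodic case, explicit criteria for special weights, and examples. The use of resolution of singularities is detailed in Appendix A.

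### 1.2 Comparison with other approaches

The later analyses of (1.2), of its variants and of their discretizations in [8, 14, 21] keep the rank condition.

For the surface measure ($\theta=0$), much is known about singular spaces. Li and Tian [15] treated algebraic varieties whose singular set has codimension at least two, and Bei and Güneysu [2] studied parabolicity of stratified spaces. Poincaré inequalities, Sobolev embeddings and traces on bounded subanalytic manifolds are developed in [17, 18, 19]. The case $\theta=0$ of Section 4 is close to these works, and we do not present it as new. For $\theta=1$ the weight is unbounded, and the dimension of $S$ no longer decides the outcome.

On general weighted manifolds, non-explosion is related to the capacity of the boundary, and volume bounds give sufficient conditions for this capacity to vanish [11, 16]. Our logarithmic cutoffs come from that theory. For $k=0$, the integral in (1.3) is a local analogue of the classical volume test for recurrence, which is sufficient but not necessary on general manifolds [10]. The new point is that, for analytic constraints, the pointwise test (1.3) is also necessary and determines the ergodic classes.

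The closest recent work is that of Larsson [13]. He uses resolution of singularities to construct Dirichlet forms on singular analytic zero sets, as candidate limits of penalized Langevin dynamics. His main theorem concerns the convergence and closability of these forms, whereas we study accessibility of $S$ and ergodicity. We make no claim about penalized dynamics. The derivation of volume asymptotics from a resolution is classical; see [20].

### 1.3 Main assumptions and notations

Throughout, $q$ is smooth, $V\in C^2(\mathbb R^n)$ and $\Sigma^\circ\neq\emptyset$. We assume:

- **(H1)** $q$ is real-analytic in a neighborhood of $S$.
- **(H2)** $Z=\int_{\Sigma^\circ}e^{-\beta V}f\,d\sigma<\infty$.

Assumption (H1) is empty under the rank condition of [6].

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ when both $A\lesssim B$ and $B\lesssim A$. We use multi-index notation, so that $|u^{a-1}|=\prod_i|u_i|^{a_i-1}$.

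For a set $I$ of indices, put $\Sigma_I=\bigcup_{j\in I}\Sigma_j$. Let $\mu_I$ be the restriction of $\mu$ to $\Sigma_I$, and $\hat\mu_I$ its normalization. With $\nabla_\Sigma=P\nabla$, define
$$\langle u,v\rangle_I=\int(uv+\nabla_\Sigma u\cdot\nabla_\Sigma v)\,d\mu_I,\qquad \mathcal E(u)=\beta^{-1}\int|\nabla_\Sigma u|^2\,d\mu .$$
The associated norm is $\|\cdot\|_I$. We omit $I$ when it contains all indices.

Let $\mathcal W$ be the Hilbert space of functions on $\Sigma^\circ$ with a weak gradient and finite norm. Let $\mathcal D_0$ and $\mathcal D$ be the closures in $\mathcal W$ of $C_c^\infty(\Sigma^\circ)$ and of $C_c^\infty(\mathbb R^n)$, respectively. Since $\mu$ is finite, cutoff and mollification show that every bounded Lipschitz function on $\mathbb R^n$ belongs to $\mathcal D$.

We use three standard facts.

**(F1)** Equation (1.2) has a unique strong solution in $\Sigma^\circ$, up to the time $\zeta$ at which it leaves all compact subsets of $\Sigma^\circ$. Its generator is $\beta^{-1}\Delta_\Sigma-\nabla_\Sigma V_f\cdot\nabla_\Sigma$. The semigroup $Q_t\phi(x)=\mathbf E_x[\phi(X_t);t<\zeta]$ is the symmetric semigroup of $(\mathcal E,\mathcal D_0)$. For every $x$ and $t>0$, its transition measure is absolutely continuous with respect to $\mu$. These statements follow from parabolic theory on an exhaustion by smooth domains; see [1, 10].

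**(F2)** The form $(\mathcal E,\mathcal D)$ is a regular, strongly local Dirichlet form on $L^2(\overline{\Sigma^\circ},\mu)$, with $1\in\mathcal D$ and $\mathcal E(1)=0$. It defines a $\mu$-reversible diffusion $\bar X$ on $\overline{\Sigma^\circ}$, with semigroup $\bar Q_t$. For $\mu$-almost every initial point, $\bar X$ has continuous paths and infinite lifetime, and $\bar X$ killed on reaching $S$ has the law of $X$ [9, Theorems 4.4.3, 4.5.3 and 7.2.1]. We call $\bar X$ the *continuation* of (1.2).

**(F3)** By the spectral theorem, each of these semigroups converges strongly in $L^2(\mu)$ to the orthogonal projector $\Pi$ on the zero-energy functions in its form domain. When the lifetime is infinite, Birkhoff's theorem gives $t^{-1}\int_0^t\phi(X_s)\,ds\to\Pi\phi(X_0)$ almost surely, for $\phi\in L^1(\mu)$ and $\mu$-almost every initial point. The same holds for $\bar X$.

## 2 Ergodicity on a singular level set

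We first treat equation (1.2) itself, and then its continuation.

### 2.1 The diffusion on the regular part

**Proposition 2.1.** *Assume (H1) and (H2), and fix a component $\Sigma_j$.*

*(a) Suppose that $\mathcal H^k(T_k^j)=0$ for all $0\le k\le d-1$. Then $\zeta=\infty$ almost surely, for every initial point in $\Sigma_j$. The law of $X_t$ converges in total variation to $\hat\mu_j$, which is the unique equilibrium distribution on $\Sigma_j$. For every $\phi\in L^1(\mu_j)$ that is locally bounded on $\Sigma_j$,*
$$\lim_{t\to\infty}\frac1t\int_0^t\phi(X_s)\,ds=\int\phi\,d\hat\mu_j\qquad\text{a.s.}$$

*(b) Otherwise, for every initial point in $\Sigma_j$, almost surely $\zeta<\infty$ and $X_t$ converges to a point of $S$ as $t\uparrow\zeta$.*

*In particular, (1.2) has global solutions and is ergodic with respect to $\mu$ if and only if $\Sigma^\circ$ is connected and the condition in (a) holds.*

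When $S=\emptyset$, we recover the ergodic theorem of [6]. The sets $T_k^j$ do not depend on $V$ or $\beta$, because $e^{-\beta V}$ is locally bounded above and away from zero.

Call a compact set $K\subset\mathbb R^n$ *$I$-polar* if there are compactly supported Lipschitz functions $\chi_m:\mathbb R^n\to[0,1]$, each equal to $1$ near $K$, such that $\|\chi_m\|_I\to0$. The proof depends on the following lemma, established in Section 3.

**Lemma 2.2.** *Assume (H1) and (H2). Then $S$ is a countable union of compact sets $O$, called patches. Each is an analytically embedded closed cube of some dimension $k\le d-1$, and has the following properties.*

*(i) For each $j$, either $O\subset T_k^j$ or $O\cap T_k^j=\emptyset$.*

*(ii) If $O\subset T_k^j$, then for all $\phi\in C_b^1(\mathbb R^n)$,*
$$\int_O\phi^2\,d\mathcal H^k\le C_O\|\phi\|_j^2.\tag{2.1}$$

*(iii) If $O\cap T_k^j=\emptyset$ for all $j\in I$, then $O$ is $I$-polar.*

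We record one consequence, in which $i=j$ is allowed:
$$\mathcal H^k(T_k^i\cap T_k^j)>0\ \Longrightarrow\ \text{some patch of dimension } l\ge k\text{ lies in }T_l^i\cap T_l^j.\tag{2.2}$$
Indeed, patches of dimension less than $k$ are $\mathcal H^k$-null. Hence a patch of dimension $l\ge k$ meets $T_k^i\cap T_k^j$. This set is contained in $T_l^i\cap T_l^j$ by (1.3), and (i) applies.

**Proof of Proposition 2.1.** We first show that $1_{\Sigma_j}\in\mathcal D_0$ if and only if the condition in (a) holds.

Suppose that it holds. A patch of dimension $k$ has positive $\mathcal H^k$-measure, so it cannot lie in $T_k^j$. By (i) and (iii), every patch is $j$-polar.

It follows that every compact $K\subset S$ is $j$-polar. To see this, choose for the $l$-th patch a cutoff $\chi_l$ with $\|\chi_l\|_j\le\varepsilon2^{-l}$. Finitely many of the interiors of the sets $\{\chi_l=1\}$ cover $K$. The corresponding finite sum, truncated at $1$, has norm at most $\varepsilon$.

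Let $\xi_R(x)=\min\{1,(R+1-|x|)_+\}$. Choose a cutoff $\chi_R$ equal to $1$ near $S\cap\overline{B(0,R+1)}$, with $\|\chi_R\|_j\le1/R$. The function $\xi_R(1-\chi_R)1_{\Sigma_j}$ is Lipschitz with compact support in $\Sigma_j$, so it belongs to $\mathcal D_0$. Since $\mu$ is finite, it converges to $1_{\Sigma_j}$ in $\mathcal W$ as $R\to\infty$.

Suppose now that the condition fails. By (2.2), inequality (2.1) holds on some patch $O$ of dimension $l$. Any $\phi\in C_c^\infty(\Sigma^\circ)$ extends to a function in $C_c^\infty(\mathbb R^n)$ that vanishes near $S$. Therefore
$$0<\mathcal H^l(O)\le C_O\|1-\phi\|_j^2,$$
and $1_{\Sigma_j}\notin\mathcal D_0$.

We turn to the dynamics. The solution stays in its initial component until time $\zeta$, and a function of zero energy is constant on that component.

In case (a), $1_{\Sigma_j}$ belongs to $\mathcal D_0$ and has zero energy. Thus $Q_t1=1$ almost everywhere on $\Sigma_j$. For any $x\in\Sigma_j$, absolute continuity gives
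$$\mathbf P_x(\zeta>s+t)=\mathbf P_x(\zeta>s).$$
Letting $s\downarrow0$ proves that $\zeta=\infty$ almost surely. By symmetry, $\hat\mu_j$ is invariant.

By (F3), $Q_tg\to\int g\,d\hat\mu_j$ in $L^2(\mu_j)$. By density and contraction, the same holds in $L^1(\mu_j)$. Applying this to the density of $X_1$ gives convergence in total variation from every initial point, and hence uniqueness of the equilibrium distribution. The limit of time averages holds for almost every initial point by (F3). It extends to every initial point by the Markov property at time $1$, since $\phi$ is bounded along the path on $[0,1]$.

In case (b), (F3) gives $Q_t1\to0$ in $L^2(\mu_j)$. Thus $\zeta<\infty$ almost surely, for almost every initial point. By (F2), $X_t$ then converges to a point of $S$. For an arbitrary initial point, apply the Markov property at time $s$ on $\{s<\zeta\}$, use absolute continuity, and let $s\downarrow0$. ∎

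### 2.2 The continuation through the singular set

Let $\mathcal G$ be the graph whose vertices are the components of $\Sigma^\circ$, with
$$i\sim j\quad\Longleftrightarrow\quad \mathcal H^k(T_k^i\cap T_k^j)>0\ \text{ for some }0\le k\le d-1.$$
A loop at $j$ corresponds to case (b) above.

**Proposition 2.3.** *Assume (H1) and (H2). Let $I$ be a connected component of $\mathcal G$, and let $\phi\in L^1(\mu)$. For $\mu$-almost every initial point in $\Sigma_I$,*
$$\lim_{t\to\infty}\frac1t\int_0^t\phi(\bar X_s)\,ds=\int\phi\,d\hat\mu_I\qquad\text{a.s.}$$
*In particular, $\bar X$ is ergodic with respect to $\mu$ if and only if $\mathcal G$ is connected.*

**Proof.** By (F3), it suffices to show that the zero-energy functions in $\mathcal D$ form the closed span of the functions $1_{\Sigma_I}$, where $I$ ranges over the components of $\mathcal G$.

Let $u\in\mathcal D$ have zero energy, so that $u$ equals a constant $c_j$ on each $\Sigma_j$. Choose $\phi_m\in C_c^\infty(\mathbb R^n)$ converging to $u$ in $\mathcal W$. If $i\sim j$, let $O$ be the patch given by (2.2). By (2.1), $\phi_m$ converges in $L^2(O,\mathcal H^l)$ both to $c_i$ and to $c_j$. Hence $c_i=c_j$.

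It remains to prove that $1_{\Sigma_I}\in\mathcal D$. Let $J$ be the complement of $I$, and let $g\in\mathcal W$ be orthogonal to $\mathcal D$. For bounded Lipschitz $\phi$ on $\mathbb R^n$, put
$$\Lambda(\phi)=\langle g,\phi\rangle_I=-\langle g,\phi\rangle_J .$$
Then
$$|\Lambda(\phi)|\le\|g\|\min\{\|\phi\|_I,\|\phi\|_J\}.\tag{2.3}$$
Thus $\Lambda$ is a distribution on $\mathbb R^n$ whose support $K$ lies in $\overline{\Sigma_I}\cap\overline{\Sigma_J}\subset S$. By mollification, $\Lambda$ also vanishes on Lipschitz functions with compact support disjoint from $K$.

Every patch is $I$-polar or $J$-polar. Otherwise, by (i) and (iii), it would lie in $T_k^i\cap T_k^j$ for some $i\in I$ and $j\in J$, which would give $i\sim j$.

Suppose that $K\ne\emptyset$. The closed set $K$ is covered by countably many compact patches. By Baire's theorem, there are an open ball $D$ and a patch $O$ such that
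$$\emptyset\neq K\cap D\subset O.$$
Let $\chi_m$ be cutoffs for $O$ whose $I$-norms or $J$-norms tend to zero. For $\phi\in C_c^\infty(D)$, the support of $\phi(1-\chi_m)$ avoids $K$. Hence, by (2.3),
$$|\Lambda(\phi)|=|\Lambda(\phi\chi_m)|\le C_\phi\|g\|\min\{\|\chi_m\|_I,\|\chi_m\|_J\}\longrightarrow0 .$$
This contradicts $K\cap D\neq\emptyset$.

So $K=\emptyset$, and $\langle g,1_{\Sigma_I}\rangle=\Lambda(1)=\lim_R\Lambda(\xi_R)=0$. This holds for every $g\perp\mathcal D$, and therefore $1_{\Sigma_I}\in\mathcal D$. ∎

## 3 The structure of the singular set

In this section we prove Lemma 2.2. We use the following properties of subanalytic sets [3]:

- They are countable unions of analytic submanifolds.
- Analytic images of compact subanalytic sets are subanalytic.
- A Lebesgue-null subanalytic subset of $\mathbb R^k$ has dimension less than $k$.
- The frontier of a nonempty subanalytic set has smaller dimension than the set.

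The starting point is the next lemma, proved in Appendix A. For a map $\psi$, write $J_\psi=\det(D\psi^TD\psi)^{1/2}$.

**Lemma 3.1.** *Assume (H1) and (H2). Let $x_0\in S$, and let $h\ge0$ be analytic near $x_0$ and positive on $\Sigma^\circ$ there. There are a neighborhood $U$ of $x_0$ and finitely many maps $\psi$, analytic near $[-2,2]^d$ and with values in $\overline{\Sigma^\circ}$, with the following properties.*

*The sets $\psi((-1,1)^d)$ cover $\overline{\Sigma^\circ}\cap U$. Off the coordinate hyperplanes, each $\psi$ is a local diffeomorphism into $\Sigma^\circ$. For exponents $a\in(0,\infty)^d$ and $b\in\{0,1,\dots\}^d$ depending on $\psi$,*
$$(f\circ\psi)J_\psi\asymp|u^{a-1}|,\qquad h\circ\psi=u^{2b}\times(\text{a positive analytic function}).$$
*Moreover, for every Borel $\phi\ge0$,*
$$\int_U\phi\,d\mu\lesssim\sum_\psi\int_{(-1,1)^d}\phi\circ\psi\,|u^{a-1}|\,du,\qquad\int_{(-2,2)^d}\phi\circ\psi\,|u^{a-1}|\,du\lesssim\int\phi\,d\mu.\tag{3.1}$$

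**Proof of Lemma 2.2.** By (H1), $S$ is locally the frontier of a $d$-dimensional semianalytic set. It is therefore a countable union of analytic submanifolds of dimension at most $d-1$. We show by induction on $k$ that every $k$-dimensional analytic submanifold $A\subset S$ is covered by countably many patches.

By second countability, we may work near a point $x_0\in A$. Choose analytic coordinates $(z,y)\in\mathbb R^k\times\mathbb R^{n-k}$ in which $A=\{y=0\}$. This changes distances and volumes only by bounded factors. Apply Lemma 3.1 with $h=|y|^2$.

*Step 1: removing critical values.* For each $\psi$ and each $F\subset\{1,\dots,d\}$, restrict $z\circ\psi$ to the subspace $\{u_i=0,\ i\in F\}$. Let $E\subset\mathbb R^k$ be the set of all critical values of these restrictions attained on $[-1,1]^d$.

The set $E$ is compact and subanalytic, and it is null by Sard's theorem. It thus has dimension less than $k$, and it is empty if $k=0$. By induction, $(E\times\{0\})\cap U$ is covered by countably many patches. It now suffices to find a patch that is a neighborhood in $A$ of any given point $x=(z_0,0)\in U$ with $z_0\notin E$.

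*Step 2: coordinates adapted to $A$.* Let $u^0\in[-1,1]^d$ satisfy $\psi(u^0)=x$, and put $F=\{i:u_i^0=0\}$. Since $z_0\notin E$, the components of $z\circ\psi$ and the $u_i$, $i\in F$, have independent differentials at $u^0$.

Complete these functions to local coordinates $(z,w)$, where $w\in\mathbb R^{d-k}$ vanishes at $u^0$ and includes the $u_i$, $i\in F$. After rescaling $w$, the coordinates are defined near a closed box $\overline{O_1}\times[-1,1]^{d-k}$, on which the remaining $u_i$ do not vanish. In this box,
$$\psi=(z,Y(z,w)),\qquad (f\circ\psi)J_\psi\asymp|w^{a-1}|,\qquad|Y|\asymp|w^b|.\tag{3.2}$$
Here $a$ and $b$ have been relabeled, with $a_i=1$ and $b_i=0$ for the added coordinates. We have $b\ne0$, because $Y(z_0,0)=0$.

The fibers over $x$ in $[-1,1]^d$ are compact. Hence finitely many open boxes, with a common open cube $O_1$ centered at $z_0$, cover the preimages in $[-1,1]^d$ of some neighborhood $U_1\subset U$ of $x$. Splitting each box according to the signs of the $w_i$, and changing signs, gives finitely many maps
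$$\Psi:O_1\times(0,1)^{d-k}\to\Sigma^\circ,$$
which we call *sectors*. Each sector takes its values in a single component. By (3.1), for every $j$ and every Borel $\phi\ge0$,
$$\int_{U_1}\phi\,d\mu_j\lesssim\sum_{\Psi\text{ in }\Sigma_j}\int\phi\circ\Psi\;w^{a-1}\,dz\,dw\lesssim\int\phi\,d\mu_j.\tag{3.3}$$
Let $O\subset A\cap U_1$ be a closed cube centered at $x$, whose $z$-projection lies in $O_1$. We show that $O$ is a patch.

*Step 3: proof of (i).* For a sector, put $\lambda=\min\{a_i/b_i:b_i>0\}$, and let $m$ be the number of indices attaining the minimum. Under the probability measure proportional to $w^{a-1}dw$, the variables $-b_i\ln w_i$ with $b_i>0$ are independent exponentials of rates $a_i/b_i$. The tail of their sum gives
$$\int_{\{w^b<r\}}w^{a-1}\,dw\asymp r^\lambda|\ln r|^{m-1}\qquad(r\downarrow0).\tag{3.4}$$
By (3.2) and (3.3), for $x'\in O$ and small $r$,
$$\mu_j(B(x',r))\asymp r^k\sum_{\Psi\text{ in }\Sigma_j}r^{\lambda}|\ln r|^{m-1}.\tag{3.5}$$
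Call a sector *attracting* if $\lambda<2$, or if $\lambda=2$ and $m\ge3$. A nonempty sum in (3.5) is comparable to its dominant term. Thus $x'\in T_k^j$ if and only if $\Sigma_j$ has an attracting sector. This condition does not depend on $x'\in O$, which proves (i).

*Step 4: proof of (ii).* Let $\Psi$ be an attracting sector of $\Sigma_j$. Each component of $Y$ is analytic and bounded by $C|w^b|$. Its Taylor expansion shows that it equals $w^b$ times an analytic function. Consequently
$$|w_i\partial_{w_i}Y|\lesssim w^b\qquad\text{for every }i.$$
Put $w_i=e^{-s_i}$ and $v(z,s)=\phi(\Psi(z,w))$. The vector $\partial_{s_i}\Psi$ is tangent to $\Sigma^\circ$, and its $z$-component is zero by (3.2). Hence $|\nabla_sv|\lesssim e^{-b\cdot s}\,|\nabla_\Sigma\phi|\circ\Psi$, and (3.3) yields
$$\int_O\int_{(0,\infty)^{d-k}}\Big(e^{(2b-a)\cdot s}|\nabla_sv|^2+e^{-a\cdot s}v^2\Big)\,ds\,dz\lesssim\|\phi\|_j^2.\tag{3.6}$$

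Choose a set $F'$ consisting either of one index with $a_i<2b_i$, or of three indices with $a_i=2b_i$. Write $s=(\rho\omega,s')$, where $\omega$ is a unit vector in the positive orthant of $\mathbb R^{F'}$. Restrict the remaining variables $s'$ to $(0,1)$. In both cases, the weight in (3.6), multiplied by the polar Jacobian, satisfies
$$\rho^{|F'|-1}e^{(2b-a)\cdot s}\gtrsim\rho^2\qquad(\rho\ge1).$$
Since $b_i>0$ for $i\in F'$, we have $Y\to0$ and $v\to\phi(z,0)$ as $\rho\to\infty$. For $\rho_0\in(1,2)$, the Cauchy–Schwarz inequality and $\int_1^\infty\rho^{-2}d\rho=1$ give
$$\phi(z,0)^2\le2\,v(z,\rho_0\omega,s')^2+2\int_1^\infty\rho^2|\partial_\rho v|^2\,d\rho.$$
Integrating over $\rho_0$, $\omega$, $s'$ and $z$, and using (3.6), proves (2.1).

*Step 5: proof of (iii).* If no sector in $\Sigma_I$ is attracting, then (3.3) and (3.4) give
$$\mu_I(U_1\cap\{|y|<r\})\lesssim r^2|\ln r|.\tag{3.7}$$
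Choose $\xi\in C_c^\infty(U_1)$, with values in $[0,1]$ and equal to $1$ near $O$. For large $R$, put
$$\chi_R=\xi\,\min\Big\{1,\ R^{-1}\big(\ln\ln(1/|y|)-R\big)_+\Big\}.$$
The second factor is defined to be $1$ at $y=0$ and $0$ for $|y|\ge1/e$. Then $\chi_R$ is Lipschitz and equals $1$ near $O$.

The gradient of the second factor is supported where $e^R\le\ln(1/|y|)\le e^{2R}$. It is bounded there by $C/(R|y|\ln(1/|y|))$. Summing (3.7) over the shells $e^{-l-1}<|y|\le e^{-l}$, we find
$$\|\chi_R\|_I^2\lesssim\mu_I\big(U_1\cap\{|y|<e^{-e^R}\}\big)+\frac1{R^2}\sum_{e^R-1\le l\le e^{2R}}\frac1l\longrightarrow0 .$$
This proves (iii) and completes the induction. ∎

**Remark 3.2.** Let $x\in S\cap\overline{\Sigma_j}$. Taking $A=\{x\}$ in (3.5) shows that $\mu_j(B(x,r))\asymp r^\delta|\ln r|^{m-1}$ for some $\delta>0$ and some integer $m\geq1$. Thus $x\in T_k^j$ exactly when $\delta<k+2$, or when $\delta=k+2$ and $m\ge3$.

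## 4 Applications

### 4.1 The rate of convergence

**Proposition 4.1.** *Assume (H1) and (H2). Suppose that $\overline{\Sigma^\circ}$ is compact and that $\mathcal G$ is connected. There are $C,\gamma>0$ such that*
$$\Big\|\bar Q_t\phi-\int\phi\,d\mu\Big\|_{L^\infty(\mu)}\le Ce^{-\gamma t}\|\phi\|_{L^1(\mu)}\qquad(t\ge1).$$
*If in addition (1.2) has global solutions, then the law of $X_t$ converges to $\mu$ exponentially fast in total variation, uniformly over initial points in $\Sigma^\circ$.*

**Proof.** We first show that, for some $p>2$,
$$\|\phi\|_{L^p(\mu)}\lesssim\|\phi\|\qquad(\phi\in C_c^\infty(\mathbb R^n)).\tag{4.1}$$
By compactness, it is enough to bound the left side locally. Near $\Sigma^\circ$ points, this is the usual Sobolev inequality.

Near a point of $S$, use Lemma 3.1 with $h=1$. Substitute $u_i=\xi_i^M$, where $M$ is an odd integer so large that all $Ma_i>1$ and $D=M\sum_i a_i>2$. The weight becomes a constant times $|\xi^{Ma-1}|$. The inequality of Cabré and Ros-Oton [5], applied in each orthant, states that
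$$\|v\|_{L^{2D/(D-2)}(|\xi^{Ma-1}|d\xi)}\lesssim\|\nabla v\|_{L^2(|\xi^{Ma-1}|d\xi)}\qquad(v\in C_c^1(\mathbb R^d)).$$
Take $v=\chi(\xi)\,\phi(\psi(u))$, where the smooth cutoff $\chi$ equals $1$ on $[-1,1]^d$ and is supported in $\{|\xi_i|^M<2\text{ for all }i\}$. Since $|\nabla v|\lesssim(|\phi|+|\nabla_\Sigma\phi|)\circ\psi$, the two bounds in (3.1) give (4.1).

Inequality (4.1) extends to $\mathcal D$. It implies that $\bar Q_t$ maps $L^2$ to $L^\infty$ boundedly for $t>0$ [7, Corollary 2.4.3], and hence $L^1$ to $L^2$ by duality. As $\mu$ is finite, $\bar Q_t$ is Hilbert–Schmidt, so the generator has discrete spectrum.

By the proof of Proposition 2.3, its kernel consists of constants. There is therefore a spectral gap $\gamma>0$, and
$$\|\bar Q_t-\Pi\|_{1\to\infty}\le\|\bar Q_{1/2}\|_{2\to\infty}\,e^{-\gamma(t-1)}\,\|\bar Q_{1/2}\|_{1\to2}.$$
If the solutions of (1.2) are global, then $Q_t=\bar Q_t$. The last assertion follows by applying the bound to the density of $X_1$. ∎

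### 4.2 Special weights

Write $\partial\Sigma_j=\overline{\Sigma_j}\setminus\Sigma_j$.

**Corollary 4.2.** *Assume (H1) and (H2).*

*(a) If $\theta\ge0$ and $\mathcal H^{d-1}(\partial\Sigma_i\cap\partial\Sigma_j)>0$, then $i\sim j$. For $\theta=0$, the converse holds too.*

*(b) If $\theta\le-1$, then the solutions of (1.2) are global.*

**Proof.** On a patch of dimension $d-1$, the variable $w$ in (3.2) is scalar. We have $Y=w^bY_1$ with $Y_1$ analytic and nonvanishing. Hence $J_\Psi\gtrsim|\partial_wY|\gtrsim w^{b-1}$ for small $w$.

If $\theta\ge0$, then $f\gtrsim1$ locally, so $a\le b$ and every sector is attracting. Such a patch therefore lies in $T_{d-1}^j$ as soon as it meets $\partial\Sigma_j$. The patches of lower dimension are $\mathcal H^{d-1}$-null, and the first assertion follows.

At each $x\in S$ we have $\sigma(B(x,r))\lesssim r^d$ for small $r$, since subanalytic sets have finite density [12]. For $\theta=0$, this gives $T_k^j=\emptyset$ when $k\le d-2$. As $T^j_{d-1}\subset\partial\Sigma_j$, the converse in (a) follows.

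Finally, $(\det G)^{1/2}$ is the Euclidean norm of the vector of maximal minors of $\nabla q$. It is locally Lipschitz and vanishes on $S$. For $\theta\le-1$ we obtain $\mu(B(x,r))\lesssim r^{d+1}$, so all the sets $T_k^j$ are empty. ∎

Part (b) provides a way to avoid the singular set. Suppose that $\Sigma^\circ$ is connected, and that (H2) holds both for a target exponent $\theta_0$ and for $\theta=-1$. Run (1.2) with $\theta=-1$, and put $g=(\det G)^{-(\theta_0+1)/2}$. By Proposition 2.1, for bounded continuous $\phi$, the ratio
$$\frac{\int_0^t(\phi g)(X_s)\,ds}{\int_0^tg(X_s)\,ds}$$
converges almost surely to the average of $\phi$ under the target distribution.

### 4.3 Examples and remarks

In all the examples, $V$ is the squared Euclidean norm.

**Example 4.3 (the weight can change ergodicity).** Let $q$ be a nondegenerate indefinite quadratic form on $\mathbb R^n$, and let $\theta<n-1$. Then $S=\{0\}$ and $\mu_j(B(0,r))\asymp r^{n-1-\theta}$. The origin is reached if and only if $n-\theta<3$.

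Consider the cone $x_1^2+x_2^2=x_3^2$. For $\theta=0$, the diffusion stays forever in one half of the cone. For $\theta=1$, it reaches the vertex, and its continuation is ergodic on the whole cone.

**Example 4.4 (a logarithm can change ergodicity).** Take $\theta=1$, $(x,y)\in\mathbb R^4\times\mathbb R^2$ and
$$q=\big(x_1x_2-|y|^4,\ x_3x_4-|y|^{2p}\big),\qquad p\in\{1,2\}.$$
The set $S$ consists of the four $x$-axes. There are four components, labeled by the signs of $x_1+x_2$ and $x_3+x_4$. On each of them, $f\,d\sigma=dy\,dx_1\,dx_3/|x_1x_3|$ almost everywhere, and (H2) holds. Integrating in $x_1$ and $x_3$ gives
$$\mu_j(B(0,r))\asymp\int_{|y|<r}\ln\frac{r^2}{|y|^4}\,\ln\frac{r^2}{|y|^{2p}}\,dy\asymp r^2|\ln r|^p.$$
At the other points of $S$, the same computation gives $\mu_j(B(\cdot,r))\lesssim r^3|\ln r|$, so these points are not in $T_1^j$.

For $p=1$, the solutions are global and there are four ergodic classes. For $p=2$, the origin belongs to every $T_0^j$, so $S$ is reached and $\bar X$ is ergodic. The two cases have the same singular set and the same power of $r$ at the origin.

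**Example 4.5 (the test must be pointwise).** Take $\theta=1$, $(t,y',y'')\in\mathbb R\times\mathbb R^2\times\mathbb R^3$ and
$$q=(|y'|^2-|y''|^2)(|y'|^2-2|y''|^2-t^4).$$
Here $S$ is the $t$-axis, and each factor defines one component. On each component, the image of $f\,d\sigma$ under $(t,\rho=|y''|)$ is a constant times
$$\frac{\rho^2}{\rho^2+t^4}\,d\rho\,dt.$$
Small balls have mass $O(r^2)$ at the origin and $O(r^4)$ at the other points of $S$. The solutions are therefore global. However, the $r$-neighborhood of $S$ has mass at least $cr^{3/2}$, as one sees by integrating over $t^2<\rho<r/2$ on the first component. A bound of order $r^2$ on the mass of this neighborhood is thus not necessary.

**Remark 4.6 (analyticity cannot be dropped).** Let $K\subset\mathbb R^2$ be the middle-third Cantor set in a segment. Let $g\ge0$ be smooth and vanish exactly on $K$, and take $q=g(x_1,x_2)\,x_3$ and $\theta=0$. Then $\Sigma^\circ=(\mathbb R^2\setminus K)\times\{0\}$ and $S=K\times\{0\}$.

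We have $T_0=\emptyset$ and $\mathcal H^1(T_1)=0$. Yet (1.2) is a planar Ornstein–Uhlenbeck process, which hits $K$ because $K$ has positive logarithmic capacity. Proposition 2.1 therefore fails for general smooth constraints.

## A The proof of Lemma 3.1

We use three published results.

- *Uniformization* [3, Theorem 0.1]. A closed subanalytic set of dimension $d$ in an analytic manifold is the image of a $d$-dimensional analytic manifold under a proper analytic map.
- *Hironaka's resolution theorem*, in the form of [20, Theorem 2.3]. Let $g\not\equiv0$ be analytic near a point of $\mathbb R^d$. There is a proper analytic map $\varrho$ from a $d$-dimensional manifold onto a neighborhood of this point with the following property. In suitable coordinates near each point, both $g\circ\varrho$ and $\det D\varrho$ are monomials times nonvanishing analytic functions.
- *Uniform finiteness* [3, Theorem 3.14]. Restrict an analytic map to a relatively compact subanalytic subset of its domain. The number of connected components of its fibers is bounded.

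Choose a ball $U'$ centered at $x_0$ on which $q$ and $h$ are analytic, with $h>0$ on $\Sigma^\circ\cap U'$. The set $\overline{\Sigma^\circ}\cap U'$ is closed and subanalytic in $U'$, of dimension $d$. Let $\pi:\mathcal M\to U'$ be a uniformization of it.

Discard the components of $\mathcal M$ on which one of $J_\pi^2$, $\det G\circ\pi$ and $h\circ\pi$ vanishes identically. Their images meet $\Sigma^\circ$ in a $\sigma$-null set. The image of the remaining components is closed in $U'$, by properness, and it contains a dense subset of $\Sigma^\circ\cap U'$. It is therefore still $\overline{\Sigma^\circ}\cap U'$.

Let $U$ be a smaller concentric ball. Near each point of the compact set $\pi^{-1}(\overline U)$, apply the resolution theorem, in a coordinate chart, to
$$g=J_\pi^2\,(\det G\circ\pi)\,(h\circ\pi).$$
Call an analytic germ *monomial* if it is a monomial times a nonvanishing germ. By unique factorization, every factor of a monomial germ is monomial. For $\psi=\pi\circ\varrho$ we also have $J_\psi^2=(J_\pi^2\circ\varrho)(\det D\varrho)^2$. Thus $J_\psi^2$, $\det G\circ\psi$ and $h\circ\psi$ are all monomial. Their exponents are even, because these functions are nonnegative.

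By properness, finitely many small coordinate cubes suffice. Rescaling them gives the required covering, the formula for $h\circ\psi$, and $(f\circ\psi)J_\psi\asymp|u^{a-1}|$ for some $a\in\mathbb R^d$.

Off the coordinate hyperplanes, $J_\psi>0$ and $\det G\circ\psi>0$. There $\psi$ is a local diffeomorphism into $\Sigma^\circ$, so its fibers are discrete. By uniform finiteness, their cardinalities in $(-2,2)^d$ are bounded. The images of the coordinate hyperplanes are $\sigma$-null, and $e^{-\beta V}\asymp1$ on compact sets. The area formula now gives both inequalities in (3.1). Finally, taking $\phi=1$ in the second inequality and using (H2) shows that every $a_i$ is positive. ∎
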